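\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Bandits with Switching Costs:\\ $T^{2/3}$ Regret from the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the adversarial $k$-armed bandit problem in which every change of
action costs one unit. Dekel, Ding, Koren and Peres showed that an adversary
can force a regret of $\widetilde\Omega(k^{1/3}T^{2/3})$ in $T$ rounds. We
give a short, self-contained proof of their theorem. The best action is hidden
in Gaussian noise with independent Haar coefficients, and the player's entire
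view is analyzed in one step, by the parallelogram law and the Cauchy--Schwarz
inequality. The proof uses no information theory, no conditional distributions
of the observations, and no bound on the maximum of the noise. It yields the
bound $\Omega(k^{1/3}(T/\log T)^{2/3})$, which is stronger than the original
one and, for fixed $k$, is the optimal rate recently found by Gan.
\end{abstract}

\section{Introduction}

The adversarial multi-armed bandit problem \citep{Auer02} is a game of $T$
rounds with a set of actions $[k]=\{1,\dots,k\}$. An adversary fixes loss
functions $\ell_1,\dots,\ell_T:[k]\to[0,1]$ in advance. On round $t$ a player,
who may randomize, picks an action $X_t$ and is told only its loss
$\ell_t(X_t)$. In the game with \emph{switching costs} the player also pays one
unit for each change of action, as a factory pays each time it retools a
machine. We put $X_0=0$, so that round $1$ is charged too, and write
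$M=\sum_{t=1}^T\ind{X_t\neq X_{t-1}}$ for the number of switches. The
\emph{regret} is
\begin{equation}\label{eq:regret}
R~=~M+\sum_{t=1}^T\ell_t(X_t)-\min_{x\in[k]}\sum_{t=1}^T\ell_t(x)~,
\end{equation}
and the \emph{minimax regret} is the best bound on $\E[R]$ that a player can
guarantee against all loss sequences.

For fixed $k$, the minimax regret has order $\sqrt T$ if switches are free
\citep{Auer02}, and also if switches are charged but all $k$ losses are
revealed after each round \citep{KV05,GVW10}. For bandits with switching
costs, \citet{ADT12} achieved $\widetilde O(k^{1/3}T^{2/3})$ by playing in
batches. \citet{CDS13} proved a lower bound of order $T^{2/3}$ by hiding the
best action in a Gaussian random walk, but their losses are unbounded.
\citet{DDKP14} settled the exponent for losses in $[0,1]$. They introduced a
\emph{multi-scale random walk} and used it to prove the lower bound
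$k^{1/3}T^{2/3}/(100\log_2T)$ for $T\ge\max\{k,6\}$.

That walk has remained the standard tool. It underlies lower bounds for
switching budgets \citep{AT18} and for feedback graphs \citep{AMM19,CCC26}.
Recently, \citet{Gan26} showed that for $k\le T$ the minimax regret is
$\Theta\big(k^{1/3}T^{2/3}/\log^{2/3}(2+T/k)\big)$. The lower bound there comes
from a refined analysis of the same walk, run independently on $k$ blocks of
rounds.

\subsection{Our Results}

We give a simpler proof of the theorem of \citet{DDKP14}, in the following
form.

\begin{theorem}\label{thm:main}
Let $2\le k\le T$. For every randomized player with bandit feedback there are
loss functions $\ell_1,\dots,\ell_T:[k]\to[0,1]$ on which
\[
\E[R]~\ge~\frac{k^{1/3}\,T^{2/3}}{64\,(\log_2 4T)^{2/3}}~.
\]
\end{theorem}

Since $64(\log_24T)^{2/3}\le100\log_2T$ for $T\ge4$, this implies the original
bound with its constant. A small variation (Section~\ref{sec:sharp}) gives the
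rate of \citet{Gan26} for all $k\le T$. The rates are thus known, and our
contribution is the proof. It rests on two lemmas of a few lines each, and it
removes three parts of the original argument.

\begin{itemize}
\item \emph{The round-by-round analysis.} The original proof computes the law
of each observation given the earlier ones, adds up relative entropies by the
chain rule, and applies Pinsker's inequality. The multi-scale walk, with its
parent function, depth and width, is suited to this computation. We instead
pair the game in which an action is better by $\eps$ with a mirror game in
which it is \emph{worse} by $\eps$. When the two densities of the player's view
are multiplied, the terms linear in $\eps$ cancel pointwise. This works for
every nondegenerate Gaussian process, so it is enough to name a basis in which
step functions are sparse.

\item \emph{Keeping the process inside $[0,1]$.} We let a constant fraction of
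the rounds be clipped, and do not count those rounds. There is no union bound
and no comparison between clipped and unclipped regret. This permits stronger
noise, which accounts for the better logarithm.

\item \emph{Tracking the expected number of switches.} We do not compare this
expectation under different measures, or optimize over it. The regret is
bounded below by one statistic of the player's view, and one inequality is
applied to that statistic.
\end{itemize}

Several ingredients are borrowed. Planting a random best action goes back to
\citet{Auer02}, and hiding it in a Gaussian process shared by all actions to
\citet{CDS13}. The use of dyadic scales, the clipping, and the device of
cutting off a player who switches too often are from \citet{DDKP14}. In
differential privacy, \citet{XWG10} added independent noise to Haar
coefficients, and \citet{DMRST22} showed, using rotational invariance, that
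correlated Gaussian noise hides adaptively chosen shifts as well as it hides
fixed ones. Lemma~\ref{lem:mirror} is a statement of the latter kind. Pairing a
\emph{fixed} shift of a Gaussian measure with its negative is a classical way
to estimate the measure of a shifted symmetric set \citep[see][]{LS01}. We
apply this pairing to the shift chosen adaptively by the player.

Section~\ref{sec:construction} defines the losses, and
Section~\ref{sec:process} describes the noise in them.
Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}, and
Section~\ref{sec:extensions} gives extensions.

\section{Constructing the Loss Sequence}\label{sec:construction}

Let $N$ be a power of two. A \emph{dyadic interval} is a subset of $[N]$ of the
form $\{m2^j+1,\dots,(m+1)2^j\}$, with integers $m,j\ge0$. The \emph{Haar
basis} $\Psi$ of $\reals^N$ consists of the all-ones vector and, for each
dyadic interval of length at least two, the vector that equals $+1$ on its
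first half, $-1$ on its second half, and $0$ elsewhere. For $N=4$ it is
\[
(1,1,1,1),\qquad(1,1,-1,-1),\qquad(1,-1,0,0),\qquad(0,0,1,-1).
\]
The adversary draws random loss functions $L_1,\dots,L_T$ as in
Figure~\ref{fig:adversary}. All actions share the noise $W$, and one action
$\chi$ has an advantage of $\eps$. Clipping can shrink this advantage but
cannot reverse it, so $\chi$ has the smallest loss on every round. Note that
$N>T$, and that $\eps\le1/4$ because $k\le T$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.86\linewidth}
\smallskip
\textbf{Input:} integers $2\le k\le T$.
\begin{enumerate}
\item Set
\[
d=\lfloor\log_24T\rfloor,\qquad N=2^{d-1},\qquad
\sigma^2=\frac1{16d},\qquad
\eps=\frac14\Big(\frac{k}{d^2\,T}\Big)^{1/3}.
\]
\item Let $W=\sum_{\psi\in\Psi}\xi_\psi\,\psi$, where $\Psi$ is the Haar basis
of $\reals^N$ and the $\xi_\psi$ are independent centered Gaussians of variance
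$\sigma^2$.
\item Independently of $W$, draw a uniformly random action $\chi$.
\end{enumerate}
\textbf{Output:} for $t\in[T]$ and $x\in[k]$, the loss
\[
L_t(x)=\clip\big(\tfrac12+W_t-\eps\,\ind{x=\chi}\big),
\]
where $\clip(a)$ is the point of $[0,1]$ nearest to $a$.
\smallskip
\end{minipage}}
\caption{The random loss sequence.}
\label{fig:adversary}
\end{figure}

\section{The Stochastic Process}\label{sec:process}

The $N$ vectors of $\Psi$ are orthogonal: if two of them overlap, then one sums
to zero and the other is constant on its support. Hence each $w\in\reals^N$ can
be written as $\sum_\psi\widehat w(\psi)\,\psi$, and we measure $w$ by the
Euclidean norm of its coefficients:
\[
\widehat w(\psi)=\frac{1}{|\supp\psi|}\sum_{t=1}^Nw_t\psi_t~,
\qquad\qquad
\|w\|^2=\sum_{\psi\in\Psi}\widehat w(\psi)^2~.
\]
In this notation, $W$ has the density
\begin{equation}\label{eq:density}
p(w)~\propto~\exp\big(-\|w\|^2/2\sigma^2\big)~.
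\end{equation}
Every $t\in[N]$ lies in the supports of exactly $d$ Haar vectors. Therefore
$W_t$ is a centered Gaussian of variance $d\sigma^2=1/16$, and
\begin{equation}\label{eq:unclipped}
\Pr\big(-\tfrac14\le W_t\le\tfrac12\big)
~=~\frac1{\sqrt{2\pi}}\int_{-1}^2e^{-z^2/2}\,dz
~=~0.818\ldots~>~\frac34~.
\end{equation}

The same count shows that action sequences with few changes have small norm. A
\emph{jump} of a sequence $x_1,\dots,x_N$ is an index $t\ge2$ with
$x_t\ne x_{t-1}$.

\begin{lemma}\label{lem:haar}
Let $x\in\{0,1,\dots,k\}^N$ have $x_N=0$ and at most $S$ jumps, and let
$h^i\in\{0,1\}^N$ be the indicator vector of $\{t:x_t=i\}$. Then
$\sum_{i=1}^k\|h^i\|^2\le dS$.
\end{lemma}

\begin{proof}
The $h^i$ have disjoint supports, so $\sum_i|\widehat{h^i}(\psi)|\le1$ for each
$\psi\in\Psi$. Thus each $\psi$ contributes at most $1$ to $\sum_i\|h^i\|^2$.
It contributes $0$ if $x$ is constant on its support: either $\psi$ sums to
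zero, or $\psi$ is the all-ones vector and then $x\equiv0$. Every other $\psi$
has a jump in its support, and each jump lies in $d$ supports.
\end{proof}

\section{Analysis}\label{sec:analysis}

As usual, it is enough to treat deterministic players, whose action on each
round is a measurable function of the losses observed so far.

\begin{theorem}\label{thm:deterministic}
Against the losses of Figure~\ref{fig:adversary}, every deterministic player
has $\E[R]\ge\eps T/16$.
\end{theorem}

\subsection{Small Shifts Are Hard to Detect}

Call a measurable map $h:\reals^N\to\{0,1\}^N$ \emph{predictable} if $h_t(y)$
depends only on $y_1,\dots,y_{t-1}$. In our application $h_t$ indicates that
the player picks the best action on round $t$, and so sees the noise lowered by
$\eps$.

\begin{lemma}\label{lem:mirror}
Let $h$ be predictable, and define $Y\in\reals^N$ recursively by
$Y_t=W_t-\eps h_t(Y)$. Then for every measurable $f:\reals^N\to[0,1]$,
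\[
\sqrt{\E f(Y)}~\ge~\E f(W)-\frac{\eps^2}{2\sigma^2}\,\E\|h(W)\|^2~.
\]
\end{lemma}

\begin{proof}
Each of the two maps $y\mapsto y\pm\eps h(y)$ is a bijection of $\reals^N$,
since it can be inverted one coordinate at a time. It preserves volume, since
it is a translation on each of the finitely many level sets of $h$. Hence both
functions
\[
p_\pm(y)=p\big(y\pm\eps h(y)\big)
\]
integrate to $1$, and $p_+$ is the density of $Y$, because $Y+\eps h(Y)=W$. Put
$v(y)=\eps^2\|h(y)\|^2/2\sigma^2$. By \eqref{eq:density}, the parallelogram law
\[
\|y+\eps h\|^2+\|y-\eps h\|^2=2\|y\|^2+2\eps^2\|h\|^2
\]
says that $\sqrt{p_+p_-}=e^{-v}p$ at every point. Using $0\le f\le1$ and
$e^{-v}\ge1-v$, and then the Cauchy--Schwarz inequality, we get
\[
\int(f-v)\,p~\le~\int fe^{-v}p~=~\int f\sqrt{p_+p_-}
~\le~\Big(\int f^2p_+\int p_-\Big)^{1/2}~\le~\sqrt{\E f(Y)}~.\qedhere
\]
\end{proof}

\subsection{Regret Lower Bound}

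\begin{proof}[Proof of Theorem~\ref{thm:deterministic}]
Given $y\in\reals^N$, simulate the player, reporting the loss
$\clip(\frac12+y_t)$ on round $t$. Let $x_t(y)$ be its action on round $t$ if
$t\le T$ and it makes at most $\eps T$ switches on rounds $1,\dots,t$.
Otherwise let $x_t(y)=0$. For $i\in[k]$, define
\[
h^i_t(y)=\ind{x_t(y)=i}~,\qquad
f_i(y)=\frac1T\sum_{t=1}^T\ind{x_t(y)\ne i}\cdot
\ind{-\tfrac14\le y_t\le\tfrac12}~.
\]
The map $h^i$ is predictable. Let $Y^i$ be the corresponding vector of
Lemma~\ref{lem:mirror}. We claim that
\begin{equation}\label{eq:pathwise}
R~\ge~\eps T\,f_i(Y^i)\qquad\text{whenever }\chi=i~.
\end{equation}
Indeed, $R=M+\sum_t\big(L_t(X_t)-L_t(i)\big)$ is a sum of nonnegative terms, so
the claim is clear if $M>\eps T$. If $M\le\eps T$, induction on $t$ shows that
the simulation on $Y^i$ reproduces the real game, that is, $x_t(Y^i)=X_t$ and
$\clip(\frac12+Y^i_t)=L_t(X_t)$. On a round counted by $f_i(Y^i)$ we then have
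$X_t\ne i$ and $W_t=Y^i_t\in[-\frac14,\frac12]$. As $\eps\le\frac14$, no loss
is clipped on this round, and it adds $\eps$ to the sum. This proves
\eqref{eq:pathwise}.

Next, we average over $i$ the two terms on the right-hand side of
Lemma~\ref{lem:mirror}. On each round, at least $k-1\ge k/2$ actions differ
from $x_t(W)$, so \eqref{eq:unclipped} gives
\begin{equation}\label{eq:first}
\frac1k\sum_{i=1}^k\E f_i(W)~\ge~\frac12\cdot\frac34~=~\frac38~.
\end{equation}
For every $y$, the sequence $x(y)$ ends in $0$, since $N>T$. It has at most
$\eps T$ jumps: if it is not identically zero, its single drop to $0$ is offset
by the switch on round $1$, which is not a jump. By Lemma~\ref{lem:haar},
\begin{equation}\label{eq:second}
\frac1k\sum_{i=1}^k\frac{\eps^2}{2\sigma^2}\,\|h^i(y)\|^2
~\le~\frac{\eps^2}{2\sigma^2k}\cdot d\,\eps T
~=~\frac{8d^2\eps^3T}{k}~=~\frac18~.
\end{equation}
Since $\chi$ is uniform and independent of $W$, we conclude from
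\eqref{eq:pathwise}, convexity of the square, and Lemma~\ref{lem:mirror} that
\[
\frac{\E[R]}{\eps T}~\ge~\frac1k\sum_{i=1}^k\E f_i(Y^i)
~\ge~\bigg(\frac1k\sum_{i=1}^k\sqrt{\E f_i(Y^i)}\bigg)^2
~\ge~\Big(\frac38-\frac18\Big)^2~=~\frac1{16}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:deterministic} to each value of the player's random
seed, and average. The seed is independent of the losses, so on some fixed
realization of the losses the expected regret is at least
$\eps T/16=k^{1/3}T^{2/3}/(64\,d^{2/3})$. Finally, $d\le\log_24T$.
\end{proof}

\section{Extensions and Implications}\label{sec:extensions}

Two further known bounds, neither of which is needed for
Theorem~\ref{thm:main}, follow from small changes to the proof.

\subsection{Arbitrary Switching Cost}

Suppose that a switch costs $c>0$, so that $cM$ replaces $M$ in
\eqref{eq:regret}. \citet{DDKP14} proved a lower bound of
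$\widetilde\Omega((ck)^{1/3}T^{2/3})$ in this setting.

\begin{theorem}
Let $k\ge2$ and $ck\le T$. For every randomized player there is a sequence of
losses in $[0,1]$ on which
\[
\E[R]~\ge~\frac{(ck)^{1/3}\,T^{2/3}}{64\,(\log_24T)^{2/3}}~.
\]
\end{theorem}

\begin{proof}
Take $\eps=\frac14\big(ck/(d^2T)\big)^{1/3}\le\frac14$, and allow $\eps T/c$
switches in the definition of $x(y)$. A player who exceeds this allowance pays
more than $\eps T$, so \eqref{eq:pathwise} still holds.
Inequality~\eqref{eq:first} is unchanged, and the bound in \eqref{eq:second}
becomes $8d^2\eps^3T/(ck)=1/8$. Hence $\E[R]\ge\eps T/16$ as before.
\end{proof}

\subsection{The Optimal Rate for Many Actions}\label{sec:sharp}

We return to unit costs. By the upper bound of \citet{Gan26} quoted in the
introduction,\footnote{That paper does not charge for round $1$, which changes
the regret by exactly $1$.} Theorem~\ref{thm:main} is optimal up to a constant
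factor when $k\le T^{1-\delta}$ for a fixed $\delta>0$. To cover all $k\le T$,
we borrow Gan's idea of using independent noise on blocks of length about
$T/k$.

\begin{theorem}
Theorem~\ref{thm:main} remains true with $\log_2(32T/k)$ in place of
$\log_24T$.
\end{theorem}

\begin{proof}
Take $d=\lfloor\log_2(32T/k)\rfloor\ge5$, and define $\sigma$ and $\eps$ from
$d$ as in Figure~\ref{fig:adversary}. Let $N>T$ be a multiple of $B=2^{d-1}$.
Split $[N]$ into consecutive blocks of length $B$, and let $\Psi$ be the union
of their Haar bases. Each $t$ again lies in exactly $d$ supports, so the only
step to recheck is the bound $\sum_i\|h^i(y)\|^2\le d\,\eps T$ used in
\eqref{eq:second}.

As in Lemma~\ref{lem:haar}, the basis vectors that sum to zero contribute at
most $(d-1)\eps T$. The constant vector of a block contributes at most the
fraction of that block lying in $[T]$, so the constant vectors contribute at
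most $T/B$ in total. Since $T/k<2^{d-4}$, and $d^2\le2^{2d-5}$ for $d\ge5$, we
have $\eps^{-3}=64d^2T/k\le2^{3d-3}=B^3$. Thus $T/B\le\eps T$, as required.
\end{proof}

\section{Summary}

We have derived the $\widetilde\Omega(k^{1/3}T^{2/3})$ lower bound for bandits
with switching costs, including its optimal logarithmic factor, from two
elementary facts. First, each round meets only logarithmically many Haar
vectors. This bounds both the variance of the noise and the norm of an action
sequence with few switches. Second, by the parallelogram law, a shift of small
norm is hard to detect in Gaussian noise even when it is chosen adaptively. The
second fact holds for any nondegenerate covariance, so in related problems the
noise can be chosen for its norm alone.

\end{document}
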